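# The partial vine copula as a Kullback–Leibler minimizer: An optimality criterion and sharp bounds on the loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stepwise estimators of simplified vine copulas (SVCs) target the partial vine copula (PVC). Spanhel and Kurz showed by an example that the PVC need not minimize the Kullback–Leibler divergence from the true copula, and asked whether and when it does. We study this question for every regular vine and for copulas with a positive Lipschitz density. An explicit backward recursion along the vine yields a number $\Gamma$. In a Lipschitz neighborhood of the simplified copulas, the excess divergence of the PVC is of exact order $\Gamma$, and the PVC is the unique global minimizer if and only if $\Gamma=0$. This fails for Hölder neighborhoods of every order below one. The PVC is optimal for infinite-dimensional families of non-simplified copulas, but is suboptimal on an open dense set. Under Lipschitz bounds it loses at most a constant factor, whose exact order we find in dimension three. Without such bounds its divergence can be arbitrarily large while that of another SVC is arbitrarily small. We also classify the family from which the original counterexample was taken.

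## 1. Introduction

Pair-copula constructions (Joe, 1996; Bedford and Cooke, 2002; Aas et al., 2009) assemble a multivariate copula from bivariate ones. They are usually fitted under the simplifying assumption that conditional copulas do not vary with the conditioning variables. When this assumption fails, the fitted SVC is an approximation, and one would like to compare it with the best available SVC.

Spanhel and Kurz (2015, Section 5) proved that minimizing the Kullback–Leibler divergence (KLD) one tree at a time leads to the PVC. Their theorem on global minimization states that the PVC is optimal under the simplifying assumption, and that there is a copula for which it is not. They left open whether and when the PVC of a non-simplified copula can be a global minimizer. For the trivariate FGM copula, Stöber et al. (2013) had found an extremum with the first tree held fixed.

The closest later work is that of Mroz et al. (2021). In dimension three they showed that simplified copulas are dense for the uniform metric, so that the PVC of a non-simplified copula is never optimal in that metric, and that its uniform error can reach $3/16$. They also showed that simplified copulas are nowhere dense for the KLD. These results do not compare the KLD of the PVC with the smallest attainable KLD. See Nagler (2025) for a review.

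We answer the question "whether" affirmatively in every dimension, and we give a necessary and sufficient condition for "when" near the simplified class. We also bound the loss of the PVC from both sides. Regularity is imposed only on the true copula. The minimization always runs over all SVCs with the given vine structure.

Section 2 recalls the definitions, and Section 3 introduces the edge scores. The optimality criterion is stated in Section 4. Section 5 treats the worst case, Section 6 the FGM and Frank copulas, and Section 7 concludes. The appendix contains the proofs.

Throughout, $d\ge3$ and all copulas have almost everywhere positive densities. A subscript set denotes a margin. We use the following notation.

| Notation | Meaning |
|---|---|
| $D(C\Vert Q)$ | the KLD $\int c\log(c/q)$ |
| $H(p,q)$ | the Hellinger distance $\lVert\sqrt p-\sqrt q\rVert_2$ |
| $\lVert h\rVert_L$ | $\lVert h\rVert_\infty+\mathrm{Lip}(h)$ on the closed unit cube |
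| $\mathcal L_d(M)$ | copulas with $c\ge1/M$ and $\lVert c\rVert_L\le M$ |
| $\mathcal L_d$ | the union of all $\mathcal L_d(M)$ |
| $K$ | a constant depending only on $d$ and $M$, which may change between occurrences |

## 2. Simplified vine copulas and the partial vine copula

Fix a regular vine. An edge $e=(a,b;S)$ has conditioned variables $a,b$ and conditioning set $S$, and we put $N_e=\{a,b\}\cup S$. If $S\ne\emptyset$, then $e$ joins two edges $e',e''$ of the previous tree, with $N_{e'}=\{a\}\cup S$ and $N_{e''}=\{b\}\cup S$. We write $(x,y,z)=(u_a,u_b,u_S)$. The edge of the last tree is called the top edge. The variables are labeled so that $(1,3;2)$ is an edge.

**Definition 1 (Simplified vine copula).** An SVC $Q$ assigns a bivariate copula density $\kappa_e$ to each edge. Its margins are $q_{N_e}=\kappa_e$ in the first tree and
$$q_{N_e}(x,y,z)=q_S(z)\,F_z'(x)\,G_z'(y)\,\kappa_e\big(F_z(x),G_z(y)\big)\tag{1}$$
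in the other trees. Here $F_z$ and $G_z$ are the conditional cdfs of $U_a$ and $U_b$ given $U_S=z$ under $q_{N_{e'}}$ and $q_{N_{e''}}$.

**Definition 2 (Partial vine copula – Spanhel and Kurz, 2015).** Let $U\sim C$. The PVC $Q^0=C^{\mathrm{PVC}}$ is the SVC with $\kappa_e^0=c_{N_e}$ in the first tree, and in which each further $\kappa^0_e$ is the density of
$$\big(F^0_{U_S}(U_a),\,G^0_{U_S}(U_b)\big).$$
These two variables are uniform and are called partial probability integral transforms (PPITs). In the first tree, the PPITs are the variables themselves.

A superscript $0$ always refers to the PVC. Every SVC is its own PVC. The quantities of interest are
$$D^*(C)=\inf_{Q\text{ an SVC}}D(C\Vert Q),\qquad \Delta(C)=D(C\Vert C^{\mathrm{PVC}})-D^*(C),\qquad h_C=\frac{c}{q^0}-1 .$$
The simplifying assumption means $h_C=0$, and optimality of the PVC means $\Delta(C)=0$.

For an edge with $S\neq\emptyset$, let $T_e(x,y,z)=(F^0_z(x),G^0_z(y),z)$. Let $p_z(s,t)$ be the conditional density of the PPITs given $U_S=z$ under $C$.

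**Lemma 1 (Regularity of the PVC).** *Let $C\in\mathcal L_d(M)$. The functions $\kappa^0_e$, $q^0_{N_e}$ and $p_z$ are at least $1/K$ and have $\lVert\cdot\rVert_L\le K$. The maps $T_e$ and $T_e^{-1}$ are $K$-Lipschitz.*

## 3. Edge scores and a second-order expansion

Changing a pair-copula also changes the arguments of the pair-copulas above it. The following recursion records this effect, starting from the top edge.

**Definition 3 (Edge scores).** Let $C\in\mathcal L_d$, and let $\varphi$ be a Lipschitz function of $u_{N_e}$. In the first tree put $A_e\varphi=\varphi$. In the other trees put $J_z(s,t)=\varphi(T_e^{-1}(s,t,z))$, and let $V_z,W_z$ be the functions on $[0,1]$ with integral zero and
$$V_z'(s)=\int_0^1\partial_1J_z(s,t)\,\kappa^0_e(s,t)\,dt,\qquad W_z'(t)=\int_0^1\partial_2J_z(s,t)\,\kappa^0_e(s,t)\,ds .$$
Define
$$A_e\varphi=\int J_z\,q^0_S(z)\,dz,\qquad B_e'\varphi=V_z(F^0_z(x))+\iint J_z\kappa^0_e,\qquad B_e''\varphi=W_z(G^0_z(y)).$$

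Given a Lipschitz function $h$ on $[0,1]^d$, set $\varphi_e=h$ at the top edge. Going down the trees, each edge $e$ passes $B'_e\varphi_e$ to $e'$ and $B''_e\varphi_e$ to $e''$. The function of a lower edge is the sum of the functions it receives. The *edge score* $\gamma_e[h]$ is the doubly centered version of $A=A_e\varphi_e$:
$$\gamma_e[h]=A-\int A\,ds-\int A\,dt+\iint A .$$
Finally, put
$$\Gamma(C)=\sum_e\lVert\gamma_e[h_C]\rVert_2^2 .$$

No optimization is needed to compute $\Gamma(C)$. The terms $V_z,W_z$ are the classical corrections for unknown margins in rank statistics (Ruymgaart et al., 1972; Genest et al., 1995). Recursive differentiation of parametric vine likelihoods is treated by Stöber and Schepsmeier (2013). To prove global optimality, we need estimates that hold uniformly over all SVCs, however irregular their pair-copulas are.

**Lemma 2 (Stability and expansion).** *Let $C\in\mathcal L_d(M)$. For every SVC $Q$ and every Lipschitz function $h$, we have $\lVert\gamma_e[h]\rVert_L\le K\lVert h\rVert_L$ and*
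$$K^{-1}H(q,q^0)\le\sum_eH(\kappa_e,\kappa^0_e)\le K\,H(q,q^0),\tag{2}$$
$$\Big|\int h\,(q-q^0)-\sum_e\iint\gamma_e[h]\,(\kappa_e-\kappa^0_e)\Big|\le K\lVert h\rVert_L\,H^2(q,q^0).\tag{3}$$

**Example 1 (Three dimensions).** For $d=3$, $p_z$ is the conditional copula density, and $\kappa=\kappa^0_{13;2}=\int p_z\,dz$. For $h=h_C$ we have $J_z=p_z/\kappa-1$. Hence the top score vanishes, and $V_z'(s)=-m(s,z)$ with
$$m(s,z)=\int_0^1p_z(s,t)\,\partial_1\log\kappa(s,t)\,dt .$$
The score of the edge $(1,2)$ vanishes exactly when $V_z(F_z^0(x))$ is a sum of a function of $x$ and a function of $z$. Thus $\Gamma(C)=0$ if and only if
$$c_{12}(x,z)\,m\big(F_{1|2}(x|z),z\big)\ \text{ is a.e. a function of $x$ alone}\tag{4}$$
and the same holds with variables 1 and 3 interchanged.

**Example 2 (Pairwise independence).** Suppose all bivariate margins of $C\in\mathcal L_d$ are independence copulas. Then $q^0=1$, and
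$$A_e\varphi=\int\varphi\,dz,\qquad B'_e\varphi=\int\varphi\,dy,\qquad B''_e\varphi=\int\varphi\,dx-\iint\varphi\,dx\,dy.$$
All bivariate margins of $h_C$ vanish, and $B_e',B_e''$ preserve this property. Hence $\Gamma(C)=0$.

## 4. Global optimality of the partial vine copula

The next theorem is our main result.

**Theorem 1 (Global KLD minimization).** *For every $d\ge3$ and $M\ge1$ there is a constant $K$ such that the following holds for all $C\in\mathcal L_d(M)$.*

*(i) $\Delta(C)\ge\Gamma(C)/K$.*

*(ii) If $\lVert h_C\rVert_L\le1/K$, then every SVC $Q$ satisfies*
$$D(C\Vert Q)\ge D(C\Vert C^{\mathrm{PVC}})+\tfrac14H^2(q,q^0)-K\,\Gamma(C).$$
*In this case*
$$\Gamma(C)/K\le\Delta(C)\le K\,\Gamma(C).$$
*In particular, the PVC is a global minimizer if and only if $\Gamma(C)=0$, and it is then the only one.*

*(iii) $D(C\Vert C^{\mathrm{PVC}})\le K\,D^*(C)$.*

Parts (i) and (iii) do not require $h_C$ to be small. The positive case in the theorem of Spanhel and Kurz is $h_C=0$. The following corollary expresses the closeness condition through the KLD, and describes what $\Gamma=0$ means for an arbitrary member of $\mathcal L_d$.

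**Corollary 1.** *(i) There is $\varepsilon(d,M)>0$ such that Theorem 1(ii) applies whenever $C\in\mathcal L_d(M)$, $\nabla c$ is $M$-Lipschitz and $D^*(C)\le\varepsilon(d,M)$.*

*(ii) Let $C\in\mathcal L_d$. The copulas $C_\tau=(1-\tau)C^{\mathrm{PVC}}+\tau C$, $0\le\tau\le1$, have the same PVC. It is a global minimizer for $C_\tau$ exactly when $\tau$ lies in an interval $[0,\tau^*]$, and $\tau^*>0$ if and only if $\Gamma(C)=0$.*

The interval property reflects the convexity of the set of distributions with a given KLD minimizer, which is familiar from logarithmic Voronoi cells (Alexandr and Heaton, 2021).

Both outcomes of the criterion occur among non-simplified copulas.

**Theorem 2 (Typical failure and exceptional optimality).**

*(i) The set $\{C\in\mathcal L_d:\Delta(C)>0\}$ is open in $\mathcal L_d$ for the uniform norm of densities and dense for $\lVert\cdot\rVert_L$.*

*(ii) Let $Q^0\in\mathcal L_d$ be an SVC whose top pair-copula density is $C^2$ on $(0,1)^2$. There is an infinite-dimensional linear space of Lipschitz functions with the following property. For each nonzero member $h$ with $\lVert h\rVert_L$ small enough, $q^0(1+h)$ is the density of a non-simplified copula, and $Q^0$ is both its PVC and its unique KLD minimizer.*

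Part (i) turns the counterexample of Spanhel and Kurz into a generic statement. Part (ii) shows that the "never optimal" result of Mroz et al. (2021) has no analogue for the KLD.

## 5. The worst-case loss of the partial vine copula

We first show that the assumptions of Theorem 1 are needed.

**Theorem 3 (Unbounded loss and sharpness of the Lipschitz condition).** *Let $d\ge3$.*

*(i) For every $\varepsilon>0$ there is a copula $C$ with a smooth positive density on $[0,1]^d$ such that $\Gamma(C)=0$ and $D^*(C)\le\varepsilon$, while $D(C\Vert Q)\ge1/\varepsilon$ for every SVC $Q$ with the true copulas in its first tree.*

*(ii) For every $R>1$ there are $M$ and non-simplified copulas $C_N\in\mathcal L_d(M)$ such that $\Gamma(C_N)=0$, $h_{C_N}\to0$ in the Hölder norm of every order $\alpha<1$, and*
$$D(C_N\Vert C_N^{\mathrm{PVC}})\ge R\,D^*(C_N).$$

In these examples the PVC is the independence copula. Independent partial copulas therefore do not guarantee a global minimum.

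In dimension three, the effect of regularity can be determined up to absolute constants.

**Theorem 4 (Exact order of the worst case).** *Let $d=3$, $0<\alpha\le1$, $L\ge1$ and $0<\varepsilon\le1$. Consider all copulas with*
$$\tfrac12\le c\le2,\qquad|c(u)-c(v)|\le L|u-v|^\alpha,\qquad D^*(C)\le\varepsilon .$$
*The supremum of $D(C\Vert C^{\mathrm{PVC}})$ over this class lies between two positive absolute constants times $\min(1,L^2\varepsilon^\alpha)$.*

For $\alpha=1$, the worst ratio $D(C\Vert C^{\mathrm{PVC}})/D^*(C)$ is thus of order $L^2$. For $\alpha<1$ the ratio is unbounded.

## 6. The FGM and Frank copulas

The counterexample of Spanhel and Kurz belongs to the following family, which we can classify without any smallness or smoothness assumption.

**Theorem 5 (Conditional FGM copulas).** *Let $g:[0,1]\to[-1,1]$ be measurable and*
$$c(u_1,u_2,u_3)=1+g(u_2)(1-2u_1)(1-2u_3).$$
*The PVC is a global KLD minimizer if and only if $g$ is a.e. constant or $\int_0^1g=0$.*

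Necessity is a variation of their first-order calculation. The new part is global optimality when $\int g=0$. Taking $g(z)=\theta(1-2z)$ shows that the independence copula is a best SVC for the trivariate FGM copula, for every $\theta\in[-1,1]$.

For a trivariate Frank copula, Spanhel and Kurz observed in simulations that joint and stepwise parametric estimates differ. Condition (4) settles the corresponding nonparametric question.

**Corollary 2 (Frank copula).** *For every $\theta>0$, the trivariate Frank copula with parameter $\theta$ has $\Delta(C)>0$.*

## 7. Conclusion

Near the simplified class, the edge scores decide whether tree-by-tree minimization is globally optimal, and they measure what joint minimization can gain. Under Lipschitz bounds this gain is typically positive but limited to a constant factor. Without them it can be arbitrarily large.

Two limitations remain. Far from the simplified class, $\Gamma=0$ is necessary but not sufficient, and we have a complete criterion there only for the family in Theorem 5. Also, $\mathcal L_d$ excludes unbounded densities, such as those of the Gaussian and Clayton copulas.

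## References

- Aas, K., Czado, C., Frigessi, A. and Bakken, H. (2009). Pair-copula constructions of multiple dependence. *Insurance Math. Econom.* 44, 182–198.
- Alexandr, Y. and Heaton, A. (2021). Logarithmic Voronoi cells. *Algebraic Statistics* 12, 75–95.
- Bedford, T. and Cooke, R. M. (2002). Vines – a new graphical model for dependent random variables. *Ann. Statist.* 30, 1031–1068.
- Blier-Wong, C., Cossette, H. and Marceau, E. (2022). Stochastic representation of FGM copulas using multivariate Bernoulli random variables. *Comput. Statist. Data Anal.* 173, 107506.
- Genest, C., Ghoudi, K. and Rivest, L.-P. (1995). A semiparametric estimation procedure of dependence parameters in multivariate families of distributions. *Biometrika* 82, 543–552.
- Joe, H. (1996). Families of $m$-variate distributions with given margins and $m(m-1)/2$ bivariate dependence parameters. *IMS Lecture Notes Monogr. Ser.* 28, 120–141.
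- Mesfioui, M. and Quessy, J.-F. (2008). Dependence structure of conditional Archimedean copulas. *J. Multivariate Anal.* 99, 372–385.
- Mroz, T., Fuchs, S. and Trutschnig, W. (2021). How simplifying and flexible is the simplifying assumption in pair-copula constructions – analytic answers in dimension three and a glimpse beyond. *Electron. J. Stat.* 15, 1951–1992.
- Nagler, T. (2025). Simplified vine copula models: state of science and affairs. arXiv:2410.16806.
- Polyanskiy, Y. and Wu, Y. (2017). Strong data-processing inequalities for channels and Bayesian networks. *IMA Vol. Math. Appl.* 161. arXiv:1508.06025.
- Ruymgaart, F. H., Shorack, G. R. and van Zwet, W. R. (1972). Asymptotic normality of nonparametric tests for independence. *Ann. Math. Statist.* 43, 1122–1135.
- Spanhel, F. and Kurz, M. S. (2015). The partial vine copula: A dependence measure and approximation based on the simplifying assumption. arXiv:1510.06971. Journal version: *Electron. J. Stat.* 13 (2019), 1254–1291.
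- Stöber, J., Joe, H. and Czado, C. (2013). Simplified pair copula constructions – limitations and extensions. *J. Multivariate Anal.* 119, 101–118.
- Stöber, J. and Schepsmeier, U. (2013). Estimating standard errors in regular vine copula models. *Comput. Statist.* 28, 2679–2707.

## Appendix

We use the following standard facts. The distance $H$ does not increase under measurable maps, $H^2$ is convex in each argument, $\lVert p-q\rVert_1\le2H$, and $H^2\le D$. If $p/q\le K$, then $D(p\Vert q)\le\int(p-q)^2/q\le KH^2(p,q)$. Pointwise,
$$|p-q|\le(\sqrt p-\sqrt q)^2+2\sqrt q\,|\sqrt p-\sqrt q|.\tag{5}$$
For joint densities $p=p_Sp_z$ and $q=q_Sq_z$, the triangle inequality through $p_Sq_z$ gives
$$\Big|H(p,q)-\Big(\int H^2(p_z,q_z)\,p_S(z)\,dz\Big)^{1/2}\Big|\le H(p_S,q_S)\le H(p,q).\tag{6}$$

### A.1 Proof of Lemma 1

Call a function regular if it is at least $1/K$ and has $\lVert\cdot\rVert_L\le K$. Margins, products and quotients of regular functions are regular. This covers the first tree.

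Suppose $q^0_{N_{e'}}$ and $q^0_{N_{e''}}$ are regular. Then $(F^0_z)'(x)$ and $(G^0_z)'(y)$ are regular jointly in their arguments. Thus $F^0_z(x)$ and $G_z^0(y)$ are jointly Lipschitz, with derivatives in $x$ and $y$ at least $1/K$. It follows that $T_e$ is bi-Lipschitz. The formulas
$$p_z(s,t)=\frac{c_{N_e}}{c_S\,(F^0_z)'(G^0_z)'}\big(T_e^{-1}(s,t,z)\big),\qquad\kappa^0_e=\int p_z\,c_S(z)\,dz,\tag{7}$$
together with (1), complete the induction. ∎

The operations in this induction also preserve uniform convergence to continuous positive limits, and bounds on Lipschitz first derivatives. This gives two further facts.

- **(a)** If $c_n\to c$ uniformly within $\mathcal L_d$, then $q_n^0\to q^0$ uniformly.
- **(b)** If $C\in\mathcal L_d(M)$ and $\nabla c$ is $M$-Lipschitz, then $\nabla q^0$ is $K$-Lipschitz.

### A.2 Proof of Lemma 2

**Bounds on the scores.** Integration by parts shows that $V_z(s)$ is the centered version of
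$$\int_0^1J_z(s,t)\kappa^0_e(s,t)\,dt-\int_0^s\!\!\int_0^1J_z(r,t)\,\partial_1\kappa^0_e(r,t)\,dt\,dr .$$
This expression contains no derivative of $J_z$. By Lemma 1, the operators $A_e,B_e',B_e''$ therefore have norm at most $K$ for $\lVert\cdot\rVert_L$. Hence $\lVert\varphi_e\rVert_L$ and $\lVert\gamma_e[h]\rVert_L$ are at most $K\lVert h\rVert_L$.

**Proof of (2).** Put $\eta_e=H(q_{N_e},q^0_{N_e})$. For an edge with $S\ne\emptyset$, define
$$\Phi_z=F_z\circ(F_z^0)^{-1},\qquad\Psi_z=G_z\circ(G^0_z)^{-1},\qquad (R_zr)(s,t)=r(\Phi_z(s),\Psi_z(t))\,\Phi_z'(s)\Psi_z'(t).$$
The operator $R_z$ preserves Hellinger distances. Under $Q$, the conditional density of $(F_z^0(U_a),G_z^0(U_b))$ given $U_S=z$ is $k_z=R_z\kappa_e$.

Let $\mu_z=H(\Phi_z',1)+H(\Psi_z',1)$. By (6),
$$\Big(\int\mu_z^2\,q_S^0(z)\,dz\Big)^{1/2}\le2(\eta_{e'}+\eta_{e''}).\tag{8}$$
The quantities $\lVert\Phi_z-\mathrm{id}\rVert_\infty$, $\lVert\Psi_z-\mathrm{id}\rVert_\infty$ and $H(\Phi_z'\Psi_z',1)$ are all at most $\mu_z$. Moreover,
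$$\sqrt{R_zr}-\sqrt r=\sqrt{r(\Phi_z,\Psi_z)}\big(\sqrt{\Phi_z'\Psi_z'}-1\big)+\big(\sqrt{r(\Phi_z,\Psi_z)}-\sqrt r\big).$$
If $r$ takes values in $[1/K,K]$ and is $\alpha$-Hölder with constant $L$, it follows that
$$H(R_zr,r)\le K(\mu_z+L\mu_z^\alpha).\tag{9}$$

Since $H(\kappa_e,\kappa_e^0)=H(k_z,R_z\kappa^0_e)$, we obtain $|H(k_z,\kappa^0_e)-H(\kappa_e,\kappa^0_e)|\le K\mu_z$. With (6) and (8), this gives
$$|\eta_e-H(\kappa_e,\kappa^0_e)|\le K(\eta_{e'}+\eta_{e''}).\tag{10}$$
In the first tree, $\eta_e=H(\kappa_e,\kappa_e^0)$. Induction with (10) gives the left inequality in (2). The right one follows from (10) and $\eta_e\le H(q,q^0)$.

**A change-of-variables estimate.** Let $\Theta$ be an absolutely continuous increasing bijection of $[0,1]$ with $\lVert\Theta'-1\rVert_1\le\delta$. For bounded Borel $f$ and absolutely continuous $v$,
$$\Big|\int(f\circ\Theta-f)\,v\Big|\le\delta\,\lVert f\rVert_\infty\big(2\lVert v'\rVert_1+\lVert v\rVert_\infty\big).\tag{11}$$
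Indeed, the integral equals $\int(f\circ\Theta)\,[v-(v\circ\Theta)\Theta']$. Since $|v(s)-v(\Theta(s))|\le\int_{|r-s|\le\delta}|v'(r)|\,dr$, we have $\lVert v-v\circ\Theta\rVert_1\le2\delta\lVert v'\rVert_1$, and (11) follows.

**Expansion for fixed $e$ and $z$.** Let $\lVert\varphi\rVert_L\le1$. Drop the subscript $z$, write $\kappa=\kappa^0_e$, and put
$$\delta=\lVert k-\kappa\rVert_1,\qquad\lambda=\Phi-\mathrm{id},\qquad\nu=\Psi-\mathrm{id}.$$
Taking margins gives $\lVert\lambda\rVert_\infty\le\lVert\lambda'\rVert_1\le\delta$, and likewise for $\nu$. All implied constants below depend only on $d$ and $M$.

We have $\iint J\kappa_e=\iint J(\Phi,\Psi)k$ and $|J(\Phi,\Psi)-J|\le K\delta$. Hence
$$\iint J\kappa_e-\iint Jk=\iint[J(\Phi,\Psi)-J]\,\kappa+O(\delta^2).$$
Let $E(s,t)=J(\Phi(s),t)-J(s,t)$, so that $|E|\le K\delta$. The bracket equals
$$E(s,\Psi(t))+[J(s,\Psi(t))-J(s,t)].$$
By (11) in the variable $t$, replacing $E(s,\Psi(t))$ by $E(s,t)$ changes the integral by $O(\delta^2)$.

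For a bounded Borel version of $\partial_1J$,
$$E(s,t)=\lambda(s)\int_0^1\partial_1J(s+\tau\lambda(s),t)\,d\tau .$$
Apply (11) with $\Theta=\mathrm{id}+\tau\lambda$, $f=\partial_1J(\cdot,t)$ and $v=\lambda\,\kappa(\cdot,t)$. Here $\lVert v'\rVert_1+\lVert v\rVert_\infty\le K\delta$, so
$$\iint E\kappa=\int V'\lambda+O(\delta^2)=-\int V\lambda'+O(\delta^2).$$
The term $J(s,\Psi(t))-J(s,t)$ is treated in the same way. We conclude that
$$\rho(z):=\iint J(k-\kappa)-\int V\lambda'-\int W\nu'=\iint J(\kappa_e-\kappa)+O(\delta^2).\tag{12}$$
The definition of $\rho$ also gives $|\rho(z)|\le K\delta$.

**Proof of (3).** Put $\tilde\varphi=\varphi-B_e'\varphi-B_e''\varphi$. Its conditional mean given $U_S=z$ is $\rho(z)$ under $Q$ and zero under $Q^0$.

Write $H=H(q,q^0)$. By (6), $\int\delta_z^2q^0_S\le16H^2$. Using (5), $\delta_z\le2$ and the Cauchy–Schwarz inequality, we get $\int\delta_z|q_S-q_S^0|\le10H^2$. Therefore (12) yields
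$$\int\tilde\varphi\,(q-q^0)=\int\rho\,q^0_S+\int\rho\,(q_S-q_S^0)=\iint A_e\varphi\,(\kappa_e-\kappa^0_e)+O(H^2).$$
In the first tree, the same identity holds with $\tilde\varphi=\varphi$ and no remainder.

Apply this to each $\varphi_e$, using linearity. The recursion gives $\sum_e\tilde\varphi_e=h$. Finally, $A_e\varphi_e$ may be replaced by $\gamma_e[h]$, because both margins of $\kappa_e-\kappa_e^0$ vanish. ∎

### A.3 Proof of Theorem 1

Write $h=h_C$, $\gamma_e=\gamma_e[h]$, $H=H(q,q^0)$ and $\psi(r)=r-1-\log r$. Lemma 1 gives $\lVert h\rVert_L\le K$. For every SVC $Q$,
$$D(C\Vert Q)-D(C\Vert Q^0)=\int(1+h)\,q^0\,\psi(q/q^0)-\int h\,(q-q^0).\tag{13}$$

**(i)** Choose $\kappa_e=\kappa^0_e+\tau\gamma_e$. For $0<\tau\le1/K$, these are copula densities between $\kappa^0_e/2$ and $2\kappa_e^0$. Then $q/q^0\in[1/K,K]$, so the first integral in (13) is at most $KH^2$. By (2), $H^2\le K\tau^2\Gamma$. By (3), the right side of (13) is therefore at most $-\tau\Gamma+K\tau^2\Gamma$. A small $\tau$ depending only on $d$ and $M$ proves the claim.

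**(ii)** Let $\varepsilon=\lVert h\rVert_L\le1/2$. Since $\psi(r)\ge(\sqrt r-1)^2$, the first integral in (13) is at least $(1-\varepsilon)H^2$. By (5) and (2),
$$\sum_e\Big|\iint\gamma_e(\kappa_e-\kappa_e^0)\Big|\le K\varepsilon H^2+K\sqrt\Gamma\,H .$$
Together with (3), this bounds (13) from below by $(1-K\varepsilon)H^2-K\sqrt\Gamma\,H$. If $K\varepsilon\le1/2$, this is at least $H^2/4-K^2\Gamma$. The remaining assertions follow from (i).

**(iii)** Let $Q$ be any SVC and put $\eta=H(c,q)$. We show by induction that $\eta_e\le K\eta$. In the first tree, $\eta_e\le\eta$. In a higher tree, (9) and Lemma 1 give
$$H(\kappa_e,p_z)=H(k_z,R_zp_z)\le H(k_z,p_z)+H(R_zp_z,p_z)\le H(k_z,p_z)+K\mu_z.\tag{14}$$
Use (7) and convexity, and then (6), (8) and $c_S\le Kq_S^0$:
$$H^2(\kappa_e,\kappa^0_e)\le\int H^2(\kappa_e,p_z)\,c_S(z)\,dz\le K(\eta^2+\eta_{e'}^2+\eta_{e''}^2).$$
Now (10) completes the induction. At the top edge we obtain $H(c,q^0)\le K\eta$. Hence
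$$D(C\Vert Q^0)\le KH^2(c,q^0)\le K\eta^2\le K\,D(C\Vert Q).\qquad∎$$

### A.4 Proof of Corollary 1

**(i)** By Theorem 1(iii), $\lVert h_C\rVert_2^2\le KD^*(C)$. By fact (b) in A.1 and the Arzelà–Ascoli theorem, the functions $h_C$ lie in a compact subset of $C^1([0,1]^d)$. Thus $\lVert h_C\rVert_L\to0$ uniformly as $D^*(C)\to0$.

**(ii)** The PPITs defined by $Q^0$ have density $\kappa_e^0$ under both $C$ and $Q^0$. Induction over the trees shows that $C_\tau$ has PVC $Q^0$. Hence $h_{C_\tau}=\tau h_C$ and $\Gamma(C_\tau)=\tau^2\Gamma(C)$.

An SVC with $\log q\notin L^1$ has infinite KLD from every $C_\tau$. So $Q^0$ is optimal exactly when $\int c_\tau\log(q^0/q)\ge0$ for all SVCs with $\log q\in L^1$. These inequalities are affine in $\tau$ and hold at $\tau=0$, so they define an interval $[0,\tau^*]$. All $C_\tau$ lie in one class $\mathcal L_d(M')$, and Theorem 1(i) and (ii) give the last assertion. ∎

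### A.5 Proof of Theorem 2

Let $e$ be the top edge, $\kappa=\kappa^0_e$ and $\ell=\log\kappa$. For Lipschitz functions $\zeta(z)$ and $w(s,t)$ with $\int w\,ds=\int w\,dt=0$, put
$$h=\zeta(z)\,(w/\kappa)\big(F_z^0(x),G^0_z(y)\big).\tag{15}$$
By (1), $q^0h$ integrates to zero over $x$ and over $y$. For small $\tau$, the function $c+\tau q^0h$ is therefore a copula density with the same partial copulas as $C$ below the top edge. Its top partial copula has density $\kappa+\tau w\int\zeta q^0_S$.

If $\int\zeta q_S^0=0$, the PVC is unchanged, and Definition 3 gives
$$A_eh=0,\qquad B'_eh=\zeta(z)V(F^0_z(x)),\qquad B_e''h=\zeta(z)W(G_z^0(y)),\tag{16}$$
where $V,W$ have mean zero, $V'=-\int w\,\partial_1\ell\,dt$ and $W'=-\int w\,\partial_2\ell\,ds$.

**(i)** Suppose $D(C\Vert Q)<D(C\Vert C^{\mathrm{PVC}})$. Then $\log q\in L^1$. By fact (a), both sides are continuous in $c$ for the uniform norm. This proves openness.

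For density, a small perturbation with $\zeta=1$ lets us assume $\kappa\not\equiv1$. Then $\ell$ is not a sum of a function of $s$ and a function of $t$. So $\ell(s_1,\cdot)-\ell(0,\cdot)$ is non-constant for some $s_1$. Let $\beta$ be this function minus its mean, and take $w=(s-\frac12)\beta(t)$. The function $s\mapsto\int\beta(t)\ell(s,t)\,dt$ is non-constant, and hence so is $V$.

The edge $e'$ has the form $(a,a';S\setminus\{a'\})$ with $a'\in S$. Let $(s,t)$ now denote its PPIT coordinates and $C^0_{e'}$ its pair-copula. The coordinate $t$ is a function of $z$ and is uniform under $Q^0$, so we may take $\zeta=t-\frac12$. Since $F_z^0(x)=\partial_2C^0_{e'}(s,t)$,
$$A_{e'}B_e'h=(t-\tfrac12)\,V\big(\partial_2C^0_{e'}(s,t)\big).$$
If $\gamma_{e'}[h]$ were zero, then $(t-\frac12)[V(\partial_2C^0_{e'}(s,t))-V(0)]$ would not depend on $t$. It vanishes at $t=\frac12$, so $V$ would be constant. Thus $\gamma_{e'}[h]\ne0$.

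The score of $c+\tau q^0h$ at $e'$ is $\gamma_{e'}[h_C]+\tau\gamma_{e'}[h]$, which vanishes for at most one $\tau$. Theorem 1(i) proves density.

**(ii)** Take $C=Q^0$ above, and fix $\zeta\ne0$ with $\int\zeta q_S^0=0$. It suffices to find an infinite-dimensional space of Lipschitz functions $w$ with
$$\int w\,dt=\int w\,\partial_1\ell\,dt=0,\qquad\int w\,ds=\int w\,\partial_2\ell\,ds=0.\tag{17}$$
Indeed, by (16) the density $q^0(1+h)$ then has PVC $Q^0$ and $\Gamma=0$. Its top conditional copula density $\kappa+\zeta(z)w$ varies with $z$ if $w\neq0$. Theorem 1(ii) applies when $\lVert h\rVert_L$ is small.

If $\partial_1\partial_2\ell\equiv0$, then $\kappa=1$, and every $w$ with zero margins works. Otherwise choose a closed rectangle $I_1\times I_2\subset(0,1)^2$ on which $\partial_1\partial_2\ell\ne0$. Let $\chi_i$ be the distance to the complement of $I_i$. Put $\mathcal X=C^1(I_1\times I_2)$ and $\mathcal Y=C^1(I_1)^2\times C^1(I_2)^2$. Define $\Lambda:\mathcal X\to\mathcal Y$ and $E:\mathcal Y\to\mathcal X$ by
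$$\Lambda v=\Big(\int v\chi_2\,dt,\ \int v\,\partial_1\ell\,\chi_2\,dt,\ \int v\chi_1\,ds,\ \int v\,\partial_2\ell\,\chi_1\,ds\Big),$$
$$E(a_0,a_1,b_0,b_1)=a_0(s)+a_1(s)\partial_1\ell+b_0(t)+b_1(t)\partial_2\ell .$$

The two diagonal blocks of $\Lambda E$ multiply by the weighted Gram matrices of $(1,\partial_1\ell(s,\cdot))$ and $(1,\partial_2\ell(\cdot,t))$. These matrices are $C^1$, and they are invertible because $\partial_1\partial_2\ell\ne0$. The other blocks are integral operators that are bounded from $C^0$ to $C^1$, and hence compact on $C^1$.

Thus $\Lambda E$ is a Fredholm operator. It follows that $\ker\Lambda+\operatorname{ran}E=\Lambda^{-1}(\operatorname{ran}\Lambda E)$ has finite codimension in $\mathcal X$. But $\operatorname{ran}E$ has infinite codimension: its restrictions to an $n\times n$ grid span at most $4n$ of the $n^2$ dimensions. So $\ker\Lambda$ is infinite-dimensional. For $v\in\ker\Lambda$, the function $w=\chi_1(s)\chi_2(t)v$, extended by zero, is Lipschitz and satisfies (17). ∎

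### A.6 Proof of Theorem 3

Let $\rho$ be a smooth, positive, non-constant function of period one with $\int_0^1\rho=1$. Put $\omega=\log(\max\rho/\min\rho)$. For an integer $N\ge2/\min(\omega,1)$, define
$$c_N(u)=\rho(Nu_1+u_2+u_3).$$
All bivariate margins are uniform. By Example 2, $q^0=1$ and $\Gamma(C_N)=0$.

If $Q$ has the true first tree, its margin on $\{1,2,3\}$ is $\kappa_{13;2}(u_1,u_3)$. Hence
$$D(C_N\Vert Q)\ge\int\rho\log\rho-\iint\log\kappa_{13;2}\ge\int\rho\log\rho=D(C_N\Vert Q^0).\tag{18}$$

Now put $b=1/(N\min(\omega,1))$ and $\chi(x)=\min(1,x/b,(1-x)/b)$. Consider the SVC with
$$\kappa_{12}=1+(u_2-\tfrac12)\chi'(u_1)/N,\qquad\kappa_{13;2}(s,t)=\rho(Ns+t+\tfrac12),$$
and independence copulas elsewhere. Its density is
$$\kappa_{12}(u_1,u_2)\,\rho\big(Nu_1+(u_2-\tfrac12)\chi(u_1)+u_3+\tfrac12\big).$$
Since $|\kappa_{12}-1|\le\frac12$, the first factor contributes
$$-\iint\log\kappa_{12}\le\iint(\kappa_{12}-1)^2=\frac1{6N^2b}$$
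to the KLD.

The second factor equals $c_N$ unless $u_1$ lies in a set of measure $2b$. On that set it is a translate of $c_N$ in $u_3$. The log-ratio of two translates of $\rho$ lies in $[-\omega,\omega]$, so their KLD is at most $\omega^2/2$ by Hoeffding's lemma. Therefore
$$D^*(C_N)\le\frac1{6N^2b}+b\omega^2\le\frac{2\max(\omega,\omega^2)}N.\tag{19}$$

For (i), choose $\rho$ with $\int\rho\log\rho\ge1/\varepsilon$, and then take $N$ large.

For (ii), take $\rho(x)=1+\delta\cos2\pi x$ with $\delta=30R/N\le1/3$. Then $2\delta\le\omega\le3\delta$, so $D^*(C_N)\le6\delta/N$. Pinsker's inequality gives
$$D(C_N\Vert Q^0)\ge2\delta^2/\pi^2\ge6R\delta/N.$$
The Lipschitz norms of $c_N$ are bounded, and the $\alpha$-Hölder norm of $c_N-1$ is $O(N^{\alpha-1})$. ∎

### A.7 Proof of Theorem 4

All constants in this proof are absolute.

**Upper bound.** By (7), $p_z$ takes values in $[1/8,8]$ and is $\alpha$-Hölder with constant $KL$. Let $Q$ be any SVC, $\eta=H(c,q)$ and $e=(1,3;2)$. The PVC has the true first tree, so (8) gives $\int\mu_z^2\,dz\le16\eta^2$. By the triangle inequality and convexity,
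$$D(C\Vert Q^0)=\int D(p_z\Vert\kappa_e^0)\,dz\le K\int H^2(p_z,\kappa^0_e)\,dz\le4K\int H^2(p_z,\kappa_e)\,dz .$$
The last expression is bounded by a constant. By (6), (9), the first inequality in (14) and Jensen's inequality, it is also at most $K(\eta^2+L^2\eta^{2\alpha})$. Since $\inf_Q\eta^2\le\varepsilon$, the upper bound follows.

**Lower bound.** Fix a smooth $\chi:[0,1]\to[0,1]$ with $\chi(0)=\chi(1)=0$, $|\chi'|\le4$, and $\chi=1$ on $[\frac13,\frac23]$. Let $N=\lceil8/\sqrt\varepsilon\rceil$ and $0<\delta\le\frac14$. With $(u_1,u_2,u_3)=(x,z,y)$, put
$$\Phi_z(x)=x+(z-\tfrac12)\chi(x)/N,\qquad c=1+\delta\,\Phi_z'(x)\cos2\pi(N\Phi_z(x)+y).$$
Then $\frac12\le c\le2$ and $c_{12}=c_{23}=1$.

The SVC with $\kappa_{12}=\Phi_z'(x)$, $\kappa_{23}=1$ and $\kappa_{13;2}=1+\delta\cos2\pi(Ns+t)$ has density $q=c+\Phi_z'-1\ge\frac12$. Hence
$$D^*(C)\le\int(c-q)^2/q\le8/N^2\le\varepsilon.$$

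The PVC has density $\int c\,dz$, which equals one for $x\in[\frac13,\frac23]$. Thus $\lVert c-q^0\rVert_1\ge2\delta/(3\pi)$, and Pinsker's inequality gives $D(C\Vert Q^0)\ge\delta^2/K$.

Since $|c-1|\le2\delta$ and $\mathrm{Lip}(c)\le K\delta N$, the Hölder constant of $c$ is at most $K_0\delta N^\alpha$ for an absolute $K_0\ge4$. The choice $\delta=\min(1,LN^{-\alpha})/K_0$ completes the proof. ∎

### A.8 Proof of Theorem 5

Write $s=1-2u_1$, $t=1-2u_3$ and $\theta=\int g$. The PVC has density $1+\theta st$. If $g$ is constant, the PVC equals $C$.

Suppose $g$ is non-constant and $\theta\ne0$. Then $|\theta|<1$. Let $\chi\ge0$ be smooth, nonzero and supported in $(0,\frac12)$. Replace $\kappa^0_{12}=1$ by $1+\tau(g(u_2)-\theta)\chi'(u_1)$. The derivative of $\int c\log q$ at $\tau=0$ is
$$-2\theta\int(g-\theta)^2\iint\frac{\chi(u_1)\,s\,t^2}{1+\theta st}\,du_1\,du_3\ne0 .$$
So the PVC is not optimal.

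It remains to show that $\int c\log q\le0$ for every SVC when $\theta=0$.

**Step 1: reduction to mutual information.** Let $\ell_\pm(z)=\iint(1\pm st)\log q(u_1,z,u_3)\,du_1du_3$. Since $1\pm g$ are probability densities,
$$\int c\log q=\tfrac12\int\big[(1+g)\ell_++(1-g)\ell_-\big]\,dz\le\tfrac12(\sup\ell_++\sup\ell_-).$$
Fix $z_+$ and $z_-$. We must show $\ell_+(z_+)+\ell_-(z_-)\le0$.

We use the order-statistics representation of FGM copulas (see Blier-Wong et al., 2022). Let $\xi_1,\xi_2$ be independent fair signs and put $Z=\xi_1\xi_2$. Given the signs, let $U_1,U_3$ be independent with densities $1+\xi_1s$ and $1+\xi_2t$. Each is the minimum or maximum of two independent uniform variables. Given $Z$, their joint density is $1+Zst$.

Put $X=F_{z_Z}(U_1)$ and $Y=G_{z_Z}(U_3)$. Invariance of the KLD under these transformations gives
$$I(X;Y|Z)-\tfrac12\big(\ell_+(z_+)+\ell_-(z_-)\big)=\mathbb E\,D(P_{X,Y|Z}\Vert\kappa_{13;2})\ge I(X,Y;Z).$$
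Moreover, $I(X,Y;Z)=I(X;Z)+I(Y;Z)+I(X;Y|Z)-I(X;Y)$. It therefore suffices to prove
$$I(X;Y)\le I(X;Z)+I(Y;Z).\tag{20}$$

Let $a_k=1/(2k(2k-1))$. Then $\sum_{k\ge1}a_k=\log2$ and
$$\tfrac12\big[(1+r)\log(1+r)+(1-r)\log(1-r)\big]=\sum_{k\ge1}a_kr^{2k}.$$
Consequently,
$$I(X;Y|Z)=\sum_k\frac{a_k}{(2k+1)^2}\le\frac1{18}+\frac1{300}+\frac{\log2-7/12}{49}<\frac1{16}.$$
The chain rule gives $I(X;Y)\le\min\{I(X;Z),I(Y;Z)\}+I(X;Y|Z)$. Hence (20) holds if either term on its right side is at least $1/16$. From now on both are smaller than $1/16$.

Apply an increasing transformation that makes $X$ uniform, and redefine $s=1-2x$. Given $Z$, the density of $X$ is $1+Zf$, where $|f|\le1$ and $\int f=0$. Put
$$F(x)=\int_0^xf,\qquad\sigma=\int f^2(1-s^2)\,dx .$$
We have $I(X;Z)=\sum a_k\int f^{2k}$, so $\int f^2\le1/8$. Given $(Z,\xi_2)$, the density of $X$ is
$$(1+Zf)\big(1+\xi_2Z(s-2ZF)\big).\tag{21}$$
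We bound the two terms in $I(X;Y)\le I(X;\xi_2)+I(X;Y|\xi_2)$.

**Step 2: the first term.** By (21), the density of $X$ given $\xi_2$ is $1+\xi_2Tf$, where $Tf=sf-2F$. Extend $T$ to complex functions of arbitrary mean by using $F=\int_0^xf$ for $x<\frac12$ and $F=-\int_x^1f$ for $x>\frac12$. Then $\lVert Tf\rVert_\infty\le\lVert f\rVert_\infty$.

Also $|Tf|^2=s^2|f|^2-2(s|F|^2)'$, and $s|F|^2$ vanishes at $0$, $\frac12$ and $1$. Thus $\lVert Tf\rVert_2^2=\int s^2|f|^2$. By the Riesz–Thorin theorem, $T$ is a contraction on each $L^{2k}$. Comparing the two series term by term gives
$$I(X;\xi_2)\le I(X;Z)-\sigma/2.\tag{22}$$

**Step 3: the second term.** Fix the value $j$ of $\xi_2$. Then $Z$ is still a fair sign, and $X,Y$ are independent given $Z$. Let $p,\tilde p$ be the two densities in (21), and put $b_j=\int\sqrt{p\tilde p}$. A strong data-processing inequality for binary inputs (Polyanskiy and Wu, 2017) states that
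$$I(X;Y|\xi_2=j)\le(1-b_j^2)\,I(Z;Y|\xi_2=j).$$

We include the short argument. For $m_r=rp+(1-r)\tilde p$, the Cauchy–Schwarz inequality gives
$$\frac{d^2}{dr^2}D(m_r\Vert m_{1/2})=\int\frac{(p-\tilde p)^2}{m_r}=\frac{1-\int p\tilde p/m_r}{r(1-r)}\le\frac{1-b_j^2}{r(1-r)} .$$
Integrating twice from $r=\frac12$ bounds $D(m_r\Vert m_{1/2})$ by $1-b_j^2$ times the KLD of Bernoulli$(r)$ from Bernoulli$(\frac12)$. Now put $r=\mathbb P(Z=1|Y,\xi_2=j)$ and average.

Given $\xi_2=j$, the variable $Y$ is the minimum or maximum of two conditionally independent draws from the law of $Y$ given $Z$. Hence $I(Z;Y|\xi_2=j)\le2I(Y;Z)$. With $b=(b_1+b_{-1})/2$, Jensen's inequality yields
$$I(X;Y|\xi_2)\le2(1-b^2)\,I(Y;Z).\tag{23}$$

**Step 4: a lower bound for $b$.** Let $u=x+F$, $v=x-F$ and $\omega(r)=\sqrt{r(1-r)}$. From (21),
$$b=\int\sqrt{1-f^2}\,\Big[\sqrt{(1-u)v}+\sqrt{u(1-v)}\Big]dx\ge\int(1-f^2)\,[\omega(u)+\omega(v)]\,dx .$$
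Here we used $(\sqrt u-\sqrt v)(\sqrt{1-v}-\sqrt{1-u})\ge0$.

Substitution gives $\int(1+f)\omega(u)=\int(1-f)\omega(v)=\pi/8$. Concavity gives $\omega(u)+\omega(v)\le\sqrt{1-s^2}$. Therefore
$$b\ge\frac\pi4-\int|f|\,|\omega(u)-\omega(v)|-\int f^2\sqrt{1-s^2}.$$
Since $|F|\le(1-|s|)/2$,
$$|\omega(u)-\omega(v)|^2\le|\omega(u)^2-\omega(v)^2|=2|Fs|\le|s|(1-|s|).$$
Using the Cauchy–Schwarz inequality and $\int_0^1|s|/(1+|s|)\,dx=1-\log2$, we get
$$b\ge\frac\pi4-\sqrt\sigma\Big(\sqrt{1-\log2}+\sqrt{1/8}\Big)\ge\frac\pi4-0.91\sqrt\sigma .$$
One more application of Cauchy–Schwarz gives
$$b^2+4\sigma\ge\frac{(\pi/4)^2}{1+0.91^2/4}>\frac12 .$$
By (23) and $I(Y;Z)<1/16$,
$$I(X;Y|\xi_2)\le(1+8\sigma)I(Y;Z)\le I(Y;Z)+\sigma/2.$$
Adding (22) proves (20). ∎

### A.9 Proof of Corollary 2

The Frank density is smooth and positive on $[0,1]^3$. Its conditional copula is the Ali–Mikhail–Haq copula
$$\frac{st}{1-\beta(z)(1-s)(1-t)},\qquad\beta(z)=1-e^{-\theta z}$$
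(Mesfioui and Quessy, 2008). Put $r=2t-1$. Expanding in powers of $\beta$ and differentiating gives
$$p_z(1,t)=1+\beta r,\qquad\partial_1p_z(1,t)=2\beta r+\beta^2\big(\tfrac32r^2-r-\tfrac12\big).$$

Let $\beta_k=\int\beta(z)^k\,dz$, so that $0<\beta_2\le\beta_1<1$. Let $m_k=\int_0^1r^k/(1+\beta_1r)\,dt$. Then $m_1=-\beta_1m_2$ and $m_3=-\beta_1m_4\ge-\beta_1m_2$.

Since $\int\partial_1\kappa(1,t)\,dt=0$, the function $m$ of Example 1 satisfies $m(1,z)=(\beta(z)-\beta_1)A$, where
$$A=(2\beta_1-\beta_2)m_2-\tfrac12\beta_2m_1+\tfrac32\beta_2m_3\ge(2\beta_1-\beta_2-\beta_1\beta_2)\,m_2>0 .$$
Thus $c_{12}(1,z)\,m(1,z)$ changes sign as $z$ varies. The expression in (4) is continuous on the closed square, so (4) fails. Hence $\Gamma(C)>0$, and Theorem 1(i) gives $\Delta(C)>0$. ∎
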